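# TidePipe: Toward Minimum Staleness for Hiding Communication in Balanced Pipelined DNN Training

Claude

*Autonomous unpublished manuscript*

***Abstract*—An asynchronous pipeline can overlap communication with computation by admitting more minibatches, but doing so makes its gradients staler. With $S$ stages, one-forward-one-backward scheduling keeps $S$ minibatches in flight and leaves communication exposed. The standard remedy keeps $2S-1$. In this article, we determine asymptotically how many are necessary. We consider identical stages with indivisible forward and backward passes of lengths $f$ and $b$ and a round-trip link delay $c$, where $0<c\le f\le b\le3f$. Let $\gamma=4/3+2c/(3b)$. For every $\xi>0$, our schedule TidePipe attains per-iteration time at most $f+b+\xi c$ with at most $\gamma S+\sqrt{S/\xi}$ minibatches in flight. The constant is optimal over all schedules, periodic or not: if $\xi\to0$ and $\xi S\to\infty$, the minimum is $(\gamma+o(1))S$. If instead $\xi S\to0$, it is $(2+o(1))S$. For fixed $\xi\le1$, the minimum time-averaged number in flight per stage is $(4-\xi)/3$, up to an error that vanishes for deep pipelines with short delays.**

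***Index Terms*—Pipelined training, model staleness, communication overlap, scheduling lower bounds.**

## I. Introduction

Pipeline parallelism trains a large deep neural network (DNN) by splitting it into $S$ stages that work on different minibatches at once. Asynchronous systems commonly use one-forward-one-backward (1F1B) scheduling [2]. DynPipe [1] plans such a pipeline around two costs. The first is *non-overlapped communication*, which lengthens each iteration. The second is *stage-wise staleness*, which enters its convergence bound.

DynPipe fixes the schedule and adjusts the partition. However, the schedule itself can convert one cost into the other. Doubling the warm-up hides the communication [3], [4], and it also doubles the staleness. We ask: *what is the least staleness that hides a pipeline's communication?*

Two difficulties arise. First, the best schedule need not alternate forward and backward passes, so tuning warm-up lengths cannot settle the question. Second, the usual lower bound divides a minibatch's round-trip time by the iteration time. For short delays it gives only about $S$ minibatches, a factor of two below the known schedules.

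We close this gap for identical stages with indivisible passes and $0<c\le f\le b\le3f$. The range includes the common case in which a backward pass takes twice as long as a forward pass. Our contributions are as follows.

- We give an explicit schedule that alternates between two-forward-one-backward and one-forward-two-backward phases. In deep pipelines with short delays, it hides almost all communication with about $4S/3$ minibatches in flight.
- We prove an asymptotically matching lower bound for every schedule, including the dependence on the delay.
- We show that the doubled staleness is asymptotically necessary when the exposed fraction of the delay is $o(1/S)$.
- For deep pipelines with short delays, we find the trade-off between exposed communication and the time-averaged number of minibatches in flight.

## II. Background and Motivation

### A. Pipeline Model

There are $S\ge2$ stages, each on its own worker. Link $k$ joins stages $k$ and $k+1$. Minibatch $i$ has a forward pass $F_{k,i}$ and a backward pass $B_{k,i}$ on stage $k$.

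*Assumption 1 (Balanced Stages):* Forward passes take time $f$ and backward passes take time $b$. A stage runs one pass at a time, without preemption.

*Assumption 2 (Dependencies):* $F_{k+1,i}$ starts at least $c_f\ge0$ after $F_{k,i}$ ends. $B_{k,i}$ starts at least $c_b\ge0$ after $B_{k+1,i}$ ends. $B_{S,i}$ follows $F_{S,i}$.

*Assumption 3 (Parameter Range):* With $c=c_f+c_b$, we have $0<c\le f\le b\le3f$.

Throughout,
$$p=f+b,\qquad \gamma=\frac43+\frac{2c}{3b}\le2.$$

A *schedule* is any feasible choice of nonnegative start times. Its per-iteration time is $W=\limsup_N t_N/N$, where $t_N$ is the time at which stage 1 finishes its $N$th backward pass. If $W\le p+\xi c$, we say that it *exposes at most a fraction $\xi$* of the delay.

Minibatch $i$ is in flight from the start of $F_{1,i}$ to the end of $B_{1,i}$. The *peak occupancy* $n$ is the largest number in flight. The *mean occupancy* $\bar n\le n$ is the upper limit of the time average of that number.

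Renumbering each stage's passes of each type in execution order preserves feasibility, $W$, $n$ and $\bar n$. We therefore assume that they run in index order. With one update per backward pass, the largest staleness is then $n-1$. Other orders cannot reduce it: among $n$ minibatches in flight together, the last to finish misses the other $n-1$ updates.

### B. Motivation

*1) Crossings Create Staleness:* Call $(i,j)$ a *cell* of link $k$ if $F_{k,i}$ precedes $B_{k,j}$ while $B_{k+1,j}$ precedes $F_{k+1,i}$. The two minibatches then pass each other on that link. The opposite pair of orders is infeasible.

For a given link, let $u_i$ count the cells in column $i$ and $v_j$ those in row $j$. Stage $k+1$ completes $u_i$ more backward passes before forward pass $i$ than stage $k$ does. Similarly, stage $k$ completes $v_j$ more forward passes before backward pass $j$ than stage $k+1$ does. The sum of $u_i$ over all links is therefore at most $n-1$.

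A cell is *isolated* if $u_i=v_j=1$.

*Lemma 1:* Each isolated cell forces a total idle time of at least $c$ on the two stages of its link. Different cells account for different idle periods.

*Proof:* Isolation implies that $F_{k,i},B_{k,j}$ are consecutive on stage $k$ and that $B_{k+1,j},F_{k+1,i}$ are consecutive on stage $k+1$. Adding the two dependency inequalities shows that the two gaps total at least $c$. A forward-to-backward gap on stage $k$ is charged only by link $k$, and a backward-to-forward gap only by link $k-1$. ∎

*2) Strict Alternation Is Expensive:* Suppose stage $k$ runs $n_k$ warm-up forward passes and then alternates. In steady state, $u_i=v_j=n_k-n_{k+1}$. A difference of one makes every cell isolated, so $W\ge p+c/2$. A difference of zero serializes the two stages, so $W\ge2p+c$. Hence an alternating schedule needs $n\ge2S-1$ to expose less than half of the delay.

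*3) Uneven Patterns Are Cheaper:* In the pattern $FFB\,FFB\cdots$, each backward pass can cross two forward passes per link, giving $u_i=1$ and $v_j=2$. No cell is isolated, and there are only two cells per three passes. This pattern gradually fills the pipeline. The pattern $FBB\,FBB\cdots$ drains it at the same cost. Using the two in turn should cost $4/3$ cells per minibatch and link, provided that the transitions are cheap.

## III. Schedule Design

### A. Ordering Rule

TidePipe has an integer phase length $L\ge2$ and a parameter $\rho\in[c/b,1]$. Put
$$e_k=S-k,\qquad d_k=e_k+\lfloor\rho e_k\rfloor.$$
For integers $i,j$, stage $k$ computes
$$X=2i-j-2e_k,\qquad Y=2j-i+2d_k,$$
and
$$\text{runs }B_{k,j}\text{ before }F_{k,i}\iff\lfloor Y/L\rfloor<\lfloor X/L\rfloor.\tag{1}$$

A worker can apply this rule to its next forward and next backward index, so it needs only two counters. Longer phases make transitions rarer. A larger $\rho$ places extra slack on more links, which limits the delay accumulated at a transition.

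### B. Performance Guarantee

Let $\theta=\max_k\{\rho e_k\}<1$, where braces denote the fractional part. The next result is proved in Appendix A.

*Theorem 1:* Under Assumptions 1–3, rule (1) admits a periodic schedule with
$$W=p+\frac{\theta c}{\rho L},\qquad n\le\frac{2d_1+2e_1+L+2}{3}.\tag{2}$$
Consequently, for every $\xi>0$ there is a schedule with
$$W\le p+\xi c,\qquad n\le\gamma S+\sqrt{S/\xi}.\tag{3}$$

*Remark:* The same start times remain feasible if some passes or transfers finish early.

## IV. Optimal Staleness

### A. Lower Bounds

Below, $C$ is an absolute constant. The proofs are in Appendices B and C.

*Theorem 2:* Under Assumptions 1–3, if $0<\xi\le1$, every schedule with $W\le p+\xi c$ satisfies
$$n\ge\bar n\ge\Big(\gamma-\frac\xi3\Big)S-C\Big(1+S\,(\xi c/p)^{1/10}\Big).\tag{4}$$

A single link can beat this rate, for example by carrying long runs of one type of pass. The proof shows that the pipeline as a whole cannot.

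*Theorem 3:* Under Assumptions 1–3, if $\xi\ge0$, every schedule with $W\le p+\xi c$ satisfies
$$n\ge2S-1-C\xi S^2.\tag{5}$$

### B. Resulting Trade-Off

Let $n^*(S,\xi)$ and $\bar n^*(S,\xi)$ be the infima of peak and mean occupancy subject to $W\le p+\xi c$.

*Corollary 1:* Fix $f,b,c$ under Assumptions 1–3, and let $S\to\infty$.

1. If $\xi\to0$ and $\xi S\to\infty$, then $n^*(S,\xi)/S\to\gamma$.
2. If $\xi S\to0$, then $n^*(S,\xi)/S\to2$.
3. For fixed $\xi\in(0,1]$,
$$\frac{\bar n^*(S,\xi)}S=\frac{4-\xi}3+O\big((c/p)^{1/10}\big)+o(1).$$

Thus, for short delays, hiding almost all communication adds about $S/3$ to the staleness of 1F1B. Hiding all of it adds $S-1$.

## V. Evaluation

Table I evaluates (2). The entries are proved guarantees in the model, and no hardware measurements are reported. The last column is the least peak occupancy with which an alternating schedule matches the same iteration time.

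**TABLE I. Guarantees at Finite Depth**

| $S$ | Condition | $\rho$ | $L$ | $W$ | TidePipe $n$ | Alternating $n$ |
|---|---|---|---|---|---|---|
| 4 | $c\le b/2$ | 1/2 | 4 | $p+c/4$ | ≤ 6 | 7 |
| 16 | $c\le b/2$ | 1/2 | 4 | $p+c/4$ | ≤ 26 | 31 |
| 32 | $c\le b/4$ | 1/4 | 12 | $p+c/4$ | ≤ 50 | 63 |
| 64 | $c\le b/4$ | 1/4 | 30 | $p+c/10$ | ≤ 104 | 127 |

## VI. Related Work

*Communication Overlap:* BaPipe [3] and eager 1F1B [4] overlap transfers by doubling the warm-up. Ada-Grouper [5] alternates groups of $k$ forward and $k$ backward passes, and CrossPipe [6] formulates scheduling with delays as an optimization problem. To our knowledge, neither the constant $\gamma$ nor a matching lower bound appears in earlier work.

*Memory-Constrained Scheduling:* The closest theoretical work is by Beaumont, Eyraud-Dubois and Shilova [7]. They find memory-optimal schedules among those that process one minibatch per period, and show that longer periods can help. For balanced pipelines, we determine the asymptotic value of removing every periodicity restriction. Schedules that split backward passes or place several stages on one worker [8], [9] lie outside our model.

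*Proof Techniques:* When $f=b$, the function in Appendix B is Burkholder's biconvex function [10] after affine changes. The averaging step adapts the principle behind Müller's theorem that separate convexity suffices for lower semicontinuity on diagonal gradients [11]. Tracking such a function along heat flow is an idea from the Bellman function method [12]. We prove all the estimates that we use.

## VII. Conclusion

Under Assumptions 1–3, a deep pipeline needs $(\gamma+o(1))S$ minibatches in flight to hide almost all communication, and TidePipe attains this value. The optimal constant for unequal stages, or outside the range of Assumption 3, remains open.

## Appendix A: Proof of Theorem 1

*1) Order and Occupancy:* We schedule all integer minibatch indices, then delete the nonpositive ones and shift time.

Write $R(X,Y)$ for the condition in (1). It is preserved by increasing $X$ or decreasing $Y$. It holds when $X-Y\ge L$ and fails when $X\le Y$. Hence (1) defines an interleaving on every stage, and $F_{S,i}$ precedes $B_{S,i}$.

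The *state* of a pass is the pair $(i,j)$ of next forward and backward indices when it starts. A forward pass on stage 1 has
$$3(i-j)-2d_1-2e_1=X-Y\le L-1.$$
At that moment $i-j+1$ minibatches are in flight, which gives the bound on $n$.

*2) Start Times:* The clock $\chi=X+Y$ increases by one with each pass of a stage. Call link $k$ *thin* if $d_k-d_{k+1}=1$ and *thick* if this difference is 2. Set
$$\Pi=\frac{\theta c}{\rho},\qquad \pi_k=\frac{(\theta-\{\rho e_k\})c}{\rho}\in[0,\Pi],$$
$$\Phi_k(\chi)=\begin{cases}m\Pi+\pi_k,&\lfloor\chi/L\rfloor=2m,\\(m+1)\Pi,&\lfloor\chi/L\rfloor=2m+1.\end{cases}$$
Start the pass with state $(i,j)$ on stage $k$ at time
$$fi+bj+k(f-b-c_b)+\Phi_k(\chi).$$
Since $\Phi_k$ is nondecreasing, passes on a stage do not overlap. Adding $L$ to both indices preserves (1) and adds $pL+\Pi$ to the time. This gives the stated $W$.

*3) Dependencies:* Fix link $k$ and put $G=\Phi_{k+1}-\Phi_k$. When $\lfloor\chi/L\rfloor$ is odd, $G=0$. When it is even, $G=c$ on a thin link and $G=c-c/\rho\in[c-b,0]$ on a thick link.

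Let a sending pass have coordinates $(X,Y)$ and clock $\chi$, and let the receiving pass have clock $\chi'$. With $u=u_i$ and $v=v_j$, the dependencies read
$$\Phi_{k+1}(\chi')-\Phi_k(\chi)\ge c-b(u-1)\quad\text{(forward)},\tag{6}$$
$$\Phi_k(\chi')-\Phi_{k+1}(\chi)\ge-f(v-1)\quad\text{(backward)}.\tag{7}$$
If $\chi\le\chi''\le\chi'$, the left sides are at least $G(\chi'')$ and $-G(\chi'')$, respectively.

For a forward pass, $R(X,Y)$ fails and $R(X+1,Y-2)$ holds.

- On a thick link, the receiver has coordinates $(X+2-u,\,Y-4+2u)$, where $u$ is the least integer making $R$ fail. Thus $u=2$ and $\chi'=\chi$, so (6) holds.
- On a thin link, the coordinates are $(X+2-u,\,Y-2+2u)$. Thus $u\ge1$ and $\chi'=\chi+u$. For $u\ge2$, (6) follows from $c\le b$.
- On a thin link with $u=1$,
$$\lfloor(Y-2)/L\rfloor<\lfloor(X+1)/L\rfloor\le\lfloor Y/L\rfloor=:m.$$
Hence $Y\in\{mL,mL+1\}$ and $\lfloor(X+1)/L\rfloor=m$, so $2mL-1\le\chi<(2m+1)L$. Then $G=c$ at $\chi$ or at $\chi+1$, proving (6).

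For a backward pass, $R(X-2,Y+1)$ fails.

- On a thick link, the receiver has coordinates $(X-2+2v,\,Y+4-v)$, at which $R$ holds. Thus $v\ge1$ and $\chi'>\chi$, and (7) follows from $G\le0$.
- On a thin link, the coordinates are $(X-2+2v,\,Y+2-v)$. Thus $v\ge1$ and $\chi'=\chi+v$. For $v\ge2$, (7) follows from $c\le f$.
- On a thin link with $v=1$,
$$\lfloor(X-2)/L\rfloor\le\lfloor(Y+1)/L\rfloor<\lfloor X/L\rfloor=:m+1.$$
As above, $(2m+1)L-1\le\chi<(2m+2)L$. Then $G=0$ at $\chi$ or at $\chi+1$, proving (7).

*4) Parameters:* The choice $\rho=1$, $L=2$ gives $W=p$ and $n\le2S-1$. This proves (3) when $\xi S<1$. Otherwise take
$$\rho=\max\{c/b,(\xi S)^{-1/2}\},\qquad L=\lceil\sqrt{S/\xi}\rceil+1.$$
Then $\rho L\ge1/\xi$ and $n\le\frac43S+\frac23\rho S+\frac13(L-2)\le\gamma S+\sqrt{S/\xi}$. ∎

## Appendix B: Proof of Theorem 2

Scale time so that $f=1$. All implicit constants are absolute, and $x^+=\max(x,0)$. We bound each link's occupancy over a time window by a separately convex function, then average that bound over the pipeline.

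### A. Progress Variables

Let $x_k(t)$ and $y_k(t)$ count the forward and backward passes completed on stage $k$, with a running pass counted fractionally. Define
$$D_k=x_k-y_k,\qquad w_k=x_k+by_k,\qquad \phi_k=t-w_k.$$
These are the stage's occupancy, cumulative work and cumulative idle time. For link $k$, put
$$\Delta_k=D_k-D_{k+1},\qquad\delta_k=w_k-w_{k+1}=\phi_{k+1}-\phi_k.$$
Since $x_k\ge x_{k+1}$, $y_{k+1}\ge y_k$ and $x_S\ge y_S$,
$$0\le D_{k+1}\le D_k,\qquad\max(\delta_k,-\delta_k/b)\le\Delta_k.\tag{8}$$
Also, $D_1$ is at most the number of minibatches in flight.

For real $\delta$, define
$$U=\frac{1+c_f-\delta}{b},\qquad V=b+c_b+\delta.$$
They satisfy
$$b(U-1)+(V-1)=c,\qquad3\gamma-2U=2+\frac{2(V-1)}b.\tag{9}$$

Fix an interval $I$ and use bars for averages over it. Let $\omega$ be the total idle time of stages $k$ and $k+1$ in $I$. If $F_{k,i}$ and $F_{k+1,i}$ both run in $I$, the second starts at most $bu_i+\bar\delta_k+\omega$ after the first. For a pair of backward passes, the corresponding bound is $v_j-\bar\delta_k+\omega$. Assumption 2 therefore gives, for such pairs,
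$$u_i\ge U-\omega,\qquad v_j\ge V-\omega,\tag{10}$$
with $U,V$ evaluated at $\bar\delta_k$.

### B. A Separately Convex Function

For forward and backward rates $\alpha,\beta$, write $(\alpha,\beta)=\lambda(2,1)+\mu(1,2)$. Let $H_0=\max(\alpha U,\beta V)$ and
$$H=\begin{cases}\max\{\beta V,\ \alpha U+\mu^+\max(0,\,2V-U,\,3\gamma-3U)\},&V\le2U,\\[2pt]\max\{\alpha U,\ \beta V+\lambda^+(2U-V)^+\},&V\ge1.\end{cases}$$

The two ranges are half-lines in $\delta$ that overlap in an interval of positive length. By (9), $V\ge1$ implies $U\le2$ and $3\gamma-2U\le2V$. Moreover,
$$\alpha U+\mu(2V-U)=2\lambda U+2\mu V=\beta V+\lambda(2U-V).\tag{11}$$
Hence both formulas equal $\max(H_0,2\lambda U+2\mu V)$ on the overlap. It follows that $H$ is convex in $\delta$. For fixed $\delta$, it is convex and positively homogeneous in $(\alpha,\beta)$.

We have $H=H_0$ in each of the following cases.

- $U\le0$ or $U\ge2$. This is immediate from the formulas and (9).
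- $V\le0$. Here $U\ge(b+1+c)/b\ge\gamma$, because $b\le3$.
- $\mu\le0$. This follows from (11).
- $(\alpha,\beta)=(0,1)$. Only $0<V<1$ needs checking. There $\frac23(2V-U)\le V$, and the affine inequality $2(\gamma-U)\le V$ holds at both endpoints.

*Lemma 2:* Let $\alpha,\beta,\omega\ge0$, $u=\lceil(U-\omega)^+\rceil$ and $v=\lceil(V-\omega)^+\rceil$. Up to an additive $O(\omega)(\alpha+\beta)$,
$$H\le\begin{cases}\max(\alpha u,\beta v),&(u,v)\ne(1,1),\\ \max\big(\alpha,\beta,\tfrac23(\alpha+\beta)\big),&(u,v)=(1,1).\end{cases}$$

*Proof:* If $u=v=1$, then (9) puts $(U,V,\gamma)$ within $O(\omega)$ of $(1,1,4/3)$. At that point, both formulas equal the stated bound.

Otherwise, the bound is linear between the ray through $(v,u)$ and each axis. By convexity and homogeneity, it suffices to check the axes and, if $uv>0$, that ray. The claim is immediate wherever $H=H_0$. This covers the axes, the case $u\ge3$, and the ray when $u=1$ and $v\ge2$.

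If $u=2$, then $U>1$ and $V<2$, so $v\le2$. For $v=1$, (9) gives
$$H(1,2)\le\max(U,2V,3\gamma-2U)\le2+2\omega.$$
For $v=2$, we have $U,V>1$ and $U+V\le3$. Thus $H(1,1)=\max(U,V,\frac23(U+V))\le2$. ∎

A fully busy stage whose occupancy grows at rate $a$ has
$$\alpha=\frac{1+ba}p,\qquad\beta=\frac{1-a}p.$$
With these rates, define $g(a,\delta)=pH+a\delta$. This function is convex in each variable separately. For $|\delta|\ge4$, it equals the jointly convex function
$$g_0=\max\{U+(1+c_f)a,\ V-(b+c_b)a\}.$$
On $|a|\le2$, it is therefore $O(1)$-Lipschitz and at most $\max(\delta,-\delta/b)+O(1)$. Either formula for $H$ also gives
$$g(0,\delta)=H(1,1)\ge\gamma\quad\text{for every }\delta.\tag{12}$$

### C. One Link and One Window

Let $I=[t,t+\tau]$ with $\tau\ge1$. Put
$$a_k=\frac{D_k(t+\tau)-D_k(t)}\tau\in[-1/b,1],\qquad r=1+\Delta_k(t)+\Delta_k(t+\tau).$$
Let $\tau\sigma_k$ count the isolated cells $(i,j)$ of link $k$ for which $F_{k,i}$ starts in $I$.

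*Lemma 3:* $g(a_k,\bar\delta_k)\le\bar\Delta_k+p\sigma_k/3+O(\omega+r/\sqrt\tau)$.

*Proof:* By (8), the left side is at most $\bar\Delta_k+O(1)$. We may therefore assume $\omega\le1$ and $r^2\le\tau$. Then $\bar\delta_k=O(r)$.

Write $D_k(t')=\hat D_k(w_k(t'))$, where $\hat D_k$ is 1-Lipschitz. The region between the lattice paths $(x_k,y_k)$ and $(x_{k+1},y_{k+1})$ consists of one unit square per cell. The map $(x,y)\mapsto(x+by,x-y)$ multiplies areas by $p$. With $J=I-\bar\phi_k$, the part of this region in the slab $x+by\in J$ has area
$$A=\frac1p\int_J(\hat D_k-\hat D_{k+1}).$$

The functions $\phi_k$ and $\phi_{k+1}$ vary by at most $\omega$ on $I$, so
$$\tau\bar\Delta_k=\int_J\hat D_k-\int_{J-\bar\delta_k}\hat D_{k+1}+O(\omega\tau).$$
The increment of $\hat D_{k+1}$ across $J-\bar\delta_k$ is $\tau a_k+O(r)$. Shifting the second integral to $J$ gives
$$\tau\bar\Delta_k=pA+\tau a_k\bar\delta_k+O(r^2+\omega\tau).\tag{13}$$

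Call a column or row *internal* if both its passes run in $I$, at distance at least $C_0r$ from its ends. For a large constant $C_0$, all its cells lie in the slab. Stage $k$ performs $\alpha\tau+O(1)$ forward and $\beta\tau+O(1)$ backward passes in $I$, with $\alpha,\beta$ evaluated at $a_k$. At either end of $I$, the two stages' counts differ by at most $r$. Hence there are at least $\alpha\tau-O(r)$ internal columns and $\beta\tau-O(r)$ internal rows.

With $u,v=O(r)$ as in Lemma 2, (10) yields
$$A\ge\tau\max(\alpha u,\beta v)-O(r^2).$$
If $u=v=1$, let each internal column and row spread one unit of weight evenly over its cells. A cell receives at most $3/2$ unless it is counted by $\tau\sigma_k$, in which case it receives at most 2. Thus
$$\tfrac32A+\tfrac12\tau\sigma_k\ge(\alpha+\beta)\tau-O(r).$$

In all cases, Lemma 2 gives $H\le A/\tau+\sigma_k/3+O(\omega+r^2/\tau)$. Combining this with (13) proves the lemma. ∎

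### D. Averaging over the Pipeline

Let $\varepsilon=\xi c/p$. We may assume $\bar n\le2S$. Keep the first $N$ minibatches and repeat their schedule in both time directions with period $T=t_N$. For large $N$, each stage has idle fraction at most $\varepsilon$, and the mean occupancy is at most $\bar n+1$. We apply Lemma 3 to this periodic schedule with $\tau=\varepsilon^{-2/3}$.

*1) Fields on a Torus:* Add an artificial link $S$ from stage $S$ to stage 1, with $\Delta_S=D_S-D_1$, $\delta_S=w_S-w_1$ and $\sigma_S=0$. Work on the torus $(t,z)\in(\mathbb R/T\mathbb Z)\times(\mathbb R/S\mathbb Z)$, and write $\langle\cdot\rangle$ for its average.

For $z\in[k,k+1)$ and the window $[t,t+\tau]$, let $\Delta,\delta,\sigma$ equal $\bar\Delta_k,\bar\delta_k,\sigma_k$. Let $D$ interpolate $\bar D_k$ linearly between adjacent stages. Let $\iota$ interpolate their idle fractions in the window in the same way. With $a=\partial_tD$, we have $|a|\le1$ and, as distributions,
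$$\partial_za=-\partial_t\Delta,\qquad\partial_t\delta=\partial_z\iota.\tag{14}$$

Define
$$Z=\max\{|\Delta|+p\sigma/3,\ g(a,\delta)\}=Z'+Z'',$$
where $Z'$ is the part on the real links and $Z''$ the part on the artificial link.

On real links, $|a-a_k|\le r/\tau$. The time average of $\omega$ is at most $2\varepsilon\tau$, and the time averages of $r$ sum to $O(S)$. Lemma 1 gives $\langle\sigma\rangle\le\varepsilon/c$. On the artificial link, $Z=O(1+\bar D_1)$. Lemma 3 now implies
$$\langle Z'\rangle\le\frac{\bar n+1}S+\frac\xi3+O(\varepsilon^{1/3}),\qquad\langle Z''\rangle=O(1).\tag{15}$$

*2) Smoothing Nearly Preserves $Z\ge g$:* Put $M=\varepsilon^{-1/4}$ and $\nabla=(M\partial_t,\partial_z)$. Evolve all fields by the heat equation $\partial_h=M^2\partial_t^2+\partial_z^2$. They are bounded, and smooth for $h>0$. The flow preserves averages, (14), $a=\partial_tD$, $|a|\le1$ and $|\Delta|\le Z$.

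Let $q=(a,\delta,Z,\Delta)$. For smooth $\psi$, integration by parts gives
$$\frac d{dh}\langle\psi(q)\rangle=-\big\langle\psi''[M\partial_tq,M\partial_tq]+\psi''[\partial_zq,\partial_zq]\big\rangle.\tag{16}$$

The function $E(q)=(g(a,\delta)-Z)^+$ vanishes on the initial fields. Mollify it with a nonnegative kernel of radius $\eta=\varepsilon^{1/8}$. On $|a|\le1$, the result $E_\eta$ differs from $E$ by $O(\eta)$ and has Hessian $O(1/\eta)$. It is convex when $a$ is fixed, and also when $\delta$ is fixed.

For a large constant $C_1$, let
$$\mathcal K=\{|a|\le1,\ |\delta|\le5,\ |\Delta|\le Z\le C_1\}.$$
At values of $q$ outside $\mathcal K$, the whole Hessian of $E_\eta$ is positive semidefinite. Indeed, near such a value $E_\eta$ either vanishes or is a mollification of the convex function $(g_0-Z)^+$.

On $\mathcal K$, split off the $\delta$ component of $\partial_tq$ and the $a$ component of $\partial_zq$. The two partial convexities and (14) give
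$$\begin{aligned}\frac d{dh}\langle E_\eta\rangle&\le O(1/\eta)\,\big\langle\mathbf 1_{\mathcal K}|\nabla q|\,(M|\partial_t\delta|+|\partial_za|)\big\rangle\\&\le O(1/\eta)\,\big\langle\mathbf 1_{\mathcal K}|\nabla q|\,(M|\nabla\iota|+|\nabla q|/M)\big\rangle.\end{aligned}$$

The function $\psi(q)=\sqrt{1+|q|^2}$ is convex, and uniformly so on $\mathcal K$. Its initial average is $O(1)$, by (15) and $|\delta|\le b|\Delta|$. Also, $\langle\iota^2\rangle\le\varepsilon$ initially. Identity (16) and its analogue for $\iota^2$ therefore give
$$\int_0^\infty\langle\mathbf 1_{\mathcal K}|\nabla q|^2\rangle\,dh=O(1),\qquad\int_0^\infty\langle|\nabla\iota|^2\rangle\,dh\le\frac\varepsilon2.$$
By the Cauchy–Schwarz inequality, for every $h$,
$$\langle E\rangle=O\Big(\eta+\frac{M\sqrt\varepsilon+1/M}\eta\Big)=O(\varepsilon^{1/8}).\tag{17}$$

*3) Stopping the Flow:* Take $h=S^2\varepsilon^{3/10}$. The $t$-derivative of the heat kernel has $L^1$ norm $O(1/(M\sqrt h))$. Since $a=\partial_tD$ and $\langle|D|\rangle=O(S)$, we obtain $\langle|a|\rangle=O(\varepsilon^{1/10})$. By (12) and $\gamma\le2$,
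$$\gamma\le\min(Z,2)+E+O(|a|).\tag{18}$$

The points within $z$-distance $S\varepsilon^{1/10}$ of the artificial link occupy a fraction at most $1/S+2\varepsilon^{1/10}$ of the torus. By Chebyshev's inequality, at most a fraction $2h/(S^2\varepsilon^{1/5})=2\varepsilon^{1/10}$ of the mass of $Z''$ has left that set. Hence
$$\langle\min(Z,2)\rangle\le\langle Z'\rangle+O(1/S+\varepsilon^{1/10}).$$
Averaging (18) and using (15) and (17) gives
$$\gamma\le\frac{\bar n}S+\frac\xi3+O(1/S+\varepsilon^{1/10}),$$
which is (4). ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3:* Assume $n\le2S$. Keep the first $N$ minibatches, let $T=t_N$, and fix a link. Cut $[0,T]$ into $K\le1+6(T-pN)/c$ intervals, each with $\omega\le c/3$. Assign a column or row to an interval if both its passes run there.

By (9) and (10), a column and a row assigned to the same interval satisfy
$$bu_i+fv_j\ge p+c-(b+f)\,\omega/b'$$
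in the sharper form obtained by adding the two start-time bounds preceding (10), where $b'=(b+f)/2$. That is, $bu_i+fv_j\ge p+c-2\omega>p$. So, in each interval, either every assigned column or every assigned row has at least two cells.

Each cut interrupts at most $n$ columns and $n$ rows. Since $0\le D_k\le n$, the numbers of columns and rows assigned to an interval differ by $O(n)$. A cell's row and column have overlapping time spans, so no cell is counted in two intervals. The link therefore has at least $2N-O(nK)$ cells.

All links together have at most $(n-1)N$ cells. Letting $N\to\infty$ gives $n-1\ge(S-1)(2-O(n\xi))$, which implies (5). ∎

*Proof of Corollary 1:* Part 1 follows from (3) and (4). Part 2 follows from (5) and the choice $\rho=1$, $L=2$.

For part 3, (4) gives the lower bound. For the upper bound, ordinary 1F1B can run with period $p+c$ and occupancy $S$ by treating each outgoing delay as part of its pass. Alternate long runs of this schedule with long runs of the schedule in (3) for exposure $S^{-1/2}$. Drain the pipeline between runs, at a cost that vanishes as they lengthen.

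Give 1F1B a fraction $\xi'=\xi-S^{-1/2}$ of the minibatches. For large $S$ and long runs, $W\le p+\xi c$, and 1F1B occupies at least a fraction $\xi'-o(1)$ of the time. Therefore
$$\frac{\bar n}S\le\xi+(1-\xi)\gamma+o(1)=\frac{4-\xi}3+O(c/p)+o(1).\qquad∎$$
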